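\documentclass[twocolumn]{autart}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\im}{\mathrm{Im}\,}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Weyl Law for the Memory of Continuous-Discrete Nonlinear Filters on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Gaussian and other moment-closure filters carry a short list of statistics from one observation to the next. A better prediction rule, such as cubature on Wiener space, removes discretization error but cannot restore what this list discards. We determine how much a filter must carry to stay within $\eps$ of the exact filter at all times. The signal is a diffusion on a torus with analytic coefficients and bracket-generating noise. It is observed every $\tau$ time units through a Lipschitz, $q$-dimensional sensor in Gaussian noise. We construct a recursive filter whose memory is at most $(1+o(1))\sum_k\bigl(\log(1/\eps)-\frac{\tau}{q}(\lambda_0+\dots+\lambda_k)\bigr)_+$ nats, where $\lambda_k$ are the eigenvalues of the sub-Laplacian of the noise. We prove that this is optimal, constant included, for almost every small random perturbation of any analytic sensor. This lower bound covers reversible signals and almost every multiple of a drift spanned by the noise fields. For these generic models, with elliptic noise in dimension $n$, the least number of continuously updated real statistics giving error $\eps$ on all bounded records has order $(\log(1/\eps))^{n/(n+2)}$. Hence $m$ statistics achieve error $\exp(-\Theta(m^{1+2/n}))$, which is faster than exponential in every dimension.
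\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}
A continuous-discrete filter tracks the conditional law of a diffusion from noisy samples. For linear Gaussian models a mean and a covariance describe this law exactly, and a few nonlinear models also admit exact finite-dimensional filters \cite{benes}. In general no such filter exists \cite{hms,sawitzki}. A practical filter must therefore compress the conditional law before the next observation arrives.

Approximate filters are often sorted by how they compress \cite{ckf,wsckf}. Type-I filters keep a discretized density or a cloud of particles. Type-II filters, such as Gaussian and projection filters \cite{brigo}, keep a few statistics and are regarded as the less expressive class. Snow, Waxman and Levine \cite{wsckf} recently introduced a type-II filter, the WSC-KF, whose predict step reaches any desired weak order through cubature on Wiener space \cite{lv}. Their analysis concerns a single prediction, and at each observation the filter is again reduced to a mean and a covariance. Once prediction is accurate, a basic question remains: \emph{how much must any recursive filter keep in order to stay within $\eps$ of the exact one?}

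Previous work offers two general answers. Write $\ell=\log(1/\eps)$. A spectral filter \cite{lototsky} for an elliptic signal on an $n$-dimensional torus keeps about $\ell^{n/2}$ eigenfunction coefficients, or $\ell^{1+n/2}$ bits. Alternatively, the filter forgets exponentially fast \cite{atar,legland}, so a window of $O(\ell)$ observations, or $O(\ell^2)$ bits, is enough; see \cite{kara} for finite-window approximations. For hidden chains with finitely many states, the growth of memory has been related to fractal dimensions of the set of conditional laws \cite{marzen,jurgens}. Recent papers derive finite recursions for small-noise expansions \cite{kurisaki} and study the effective memory of quantum filters numerically \cite{emerson}. We know of no earlier result that identifies the necessary memory for a nonlinear diffusion model, even up to its order.

We use the fact that the predict step contracts \emph{volumes} much faster than it contracts any single direction. An observation adds only $q$ degrees of freedom to the conditional law, where $q$ is the sensor dimension. A prediction over time $\tau$ multiplies $(k+1)$-dimensional volumes by about $e^{-\tau(\lambda_0+\dots+\lambda_k)}$. As a result, the conditional laws that can occur have at most the metric entropy of an ellipsoid with semi-axes $e^{-\tau(\lambda_0+\dots+\lambda_k)/q}$, to leading order. The volume estimate comes from the theory of attractors \cite{cf}, and we turn it into a covering by a form of Yomdin's method \cite{yomdin}.

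For analytic, bracket-generating signals on a torus with Gaussian observation noise, the main results are:
\begin{enumerate}
\item \textit{An upper bound for every model.} For every drift and every Lipschitz sensor, a finite-state filter with the memory of that ellipsoid is $\eps$-accurate at all times (Theorem~\ref{thm:upper}).
\item \textit{A matching lower bound for generic models.} For almost every perturbation of an analytic sensor, and for the drifts of Assumption~\ref{as:generic}, the same memory is necessary, with the same constant (Theorem~\ref{thm:lower}). It is needed even to forecast the next observation. For elliptic signals it is an explicit multiple of $\ell^{(2n+2)/(n+2)}$ (Corollary~\ref{cor:weyl}).
\item \textit{The number of real statistics.} A type-II filter with $O(\ell^{n/(n+2)})$ statistics is $\eps$-accurate for elliptic signals. For the generic models, no continuous filter that is accurate on all bounded records does better in order (Theorem~\ref{thm:stat}). For equiregular degenerate noise, $n$ is replaced by the homogeneous dimension of the Lie brackets.
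\end{enumerate}

These orders are smaller than both classical ones in every dimension. Section~\ref{sec:filt} sets up the filtering problem and defines memory. Section~\ref{sec:spec} introduces the spectral quantities, Section~\ref{sec:main} constructs and analyzes the filters, and Section~\ref{sec:ex} works out examples. The proofs are in the appendices.

\section{Continuous-Discrete Nonlinear Filtering}
\label{sec:filt}
This section fixes the model and the class of filters to be compared. Constants $c,C>0$ may depend on the model and may change from line to line.

\subsection{System Dynamics Model}
The state lies in $\T^n=(\reals/2\pi\Z)^n$ and the observations in $\reals^q$:
\begin{align}
\dd x_t&=V_0(x_t)\,\dd t+\sum_{i=1}^{d}V_i(x_t)\circ\dd W^i_t,\label{eq:sde}\\
y_k&=h(x_{k\tau})+\zeta_k,\qquad k\ge1.\label{eq:obs}
\end{align}
The interval $\tau>0$ is fixed. The initial state has law $\pi_0$, the $\zeta_k$ have law $\mathcal N(0,I)$, and these variables and $W$ are independent. Any other nondegenerate noise covariance can be absorbed into $h$.

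\begin{assumption}[Model]
\label{as:model}
The fields $V_0,\dots,V_d$ are real-analytic. The fields $V_1,\dots,V_d$ and their iterated Lie brackets span $\reals^n$ at every point. The sensor $h$ is Lipschitz.
\end{assumption}

Fix a probability measure $\mu$ on $\T^n$ with a positive analytic density. Densities, adjoints and the norms $\|\cdot\|_1,\|\cdot\|_2$ on the torus refer to $\mu$. The generator of \eqref{eq:sde} is
\begin{equation}
\label{eq:gen}
\mathcal L=\mathcal L_0+U,\qquad \mathcal L_0=-\tfrac12\sum_{i=1}^dV_i^*V_i,
\end{equation}
where $U=V_0-\frac12\sum_{i\ge1}(\mathrm{div}_\mu V_i)V_i$. If $U=0$, the signal is reversible with respect to $\mu$.

\subsection{Filtering Equations}
\textbf{Prediction and Update.} Prediction applies $P=e^{\tau\mathcal L^*}$ to a density. We write $Pf(x)=\int p(x,x')f(x')\mu(\dd x')$, and also let $P$ act on measures. The update multiplies by
\[g_y=\exp(y\cdot h-h\cdot h/2).\]
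Let $u_k$ be the density of $x_{(k+1)\tau}$ given the \emph{record} $y_{1:k}$. Then $u_0=P\pi_0$ and
\begin{equation}
\label{eq:filter}
u_k=T_{y_k}u_{k-1},\qquad T_yu=\frac{P(g_yu)}{\int g_yu\,\dd\mu}.
\end{equation}
Equivalently, $u_k=\rho_k/\int\rho_k\,\dd\mu$, where $\rho_0=u_0$ and $\rho_k=P(g_{y_k}\rho_{k-1})$. The posterior of $x_{k\tau}$ is proportional to $g_{y_k}u_{k-1}$. The forecast density of $y_{k+1}$ is
\[\chi_k(y)=\int\mathcal N(y;h(x),I)\,u_k(x)\,\mu(\dd x).\]
The \emph{excess negative log-likelihood} (NLL) of another forecast $\hat\chi_k$ is $\E\log(\chi_k(y_{k+1})/\hat\chi_k(y_{k+1}))$.

\textbf{Memory.} We count only what is passed from one observation time to the next.

\begin{definition}[Recursive Filter]
A recursive filter has a state $s_k=\Phi_k(s_{k-1},y_k)$ in a set $\mathcal S$, with $s_0$ fixed, and outputs a density $\hat u_k=\Psi_k(s_k)$. The measurable maps $\Phi_k,\Psi_k$ may depend on the model and on $\eps$. If $\mathcal S$ is finite, the \emph{memory} is $\log|\mathcal S|$ nats. If $\mathcal S=\reals^m$ and each $\Phi_k$ is continuous, the filter has $m$ \emph{statistics}.
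\end{definition}

Continuity prevents the encoding of many real numbers in the digits of one.

\section{Spectrum and Volume Contraction}
\label{sec:spec}

\subsection{Spectral Quantities}
Let $0=\lambda_0<\lambda_1\le\lambda_2\le\cdots$ be the eigenvalues of $-\mathcal L_0$. Put $E_k=\tau(\lambda_0+\dots+\lambda_k)$, with $E_k=0$ for $k<0$. Our results are expressed through
\begin{align}
H(\ell)&=\sum_{k\ge0}\bigl(\ell-E_k/q\bigr)_+,\label{eq:H}\\
R(\ell)&=\#\{k\ge0:E_k<q\ell\}.\label{eq:R}
\end{align}
For the ellipsoid with semi-axes $e^{-E_k/q}$, the number $R$ counts the axes longer than $\eps=e^{-\ell}$. The sum $H$ is the number of nats needed to resolve each of them to within $\eps$.

\subsection{Volume Contraction}
For an operator $A$ between Hilbert spaces, $\Lambda^kA$ is its $k$th exterior power. Its norm is the product of the $k$ largest singular values of $A$. We omit $k$ when it is clear. The next proposition collects what we need about prediction.

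\begin{prop}[Prediction Operator]
\label{prop:P}
Under Assumption~\ref{as:model} there are $a,\beta,c_0\in(0,1)$ such that:
\begin{enumerate}
\item[(i)] $c_0\le p\le1/c_0$. For any $u,u'$ with values in $[c_0,1/c_0]$ and any record, the map $T=T_{y_k}\cdots T_{y_1}$ satisfies
\begin{equation}
\label{eq:stab}
\|Tu-Tu'\|_\infty\le Ce^{-ck}\|u-u'\|_\infty.
\end{equation}
\item[(ii)] $ck^a\le\lambda_k\le Ck^2$.
\item[(iii)] The Fourier coefficients of $p$ are bounded by $C\exp(-c|\xi|^\beta-c|\xi'|^\beta)$.
\item[(iv)] $\|\Lambda^{k+1}P\|\le\exp(-E_k+C(k+1))$ on $L^2(\mu)$.
\end{enumerate}
\end{prop}

To see how (iv) enters, let $\mathcal W_k$ be the wedge product of $\rho_k$ and its $qk$ partial derivatives with respect to the record. Differentiating the recursion for $\rho_k$ gives
\begin{equation}
\label{eq:wedge}
\mathcal W_k=\Lambda P\Bigl[(\Lambda g_{y_k})\mathcal W_{k-1}\wedge\bigwedge_{b=1}^qh^bg_{y_k}\rho_{k-1}\Bigr],
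\end{equation}
where $g_{y_k}$ acts by multiplication and $h^b$ is the $b$th component of $h$. Thus step $k$ adds $q$ vectors and then applies an operator of norm about $e^{-E_{qk}}$.

\section{Filters of Minimal Memory}
\label{sec:main}
We now describe two filters and state their guarantees. The first minimizes memory, and the second minimizes the order of the number of statistics.

\subsection{Preliminaries}
Both filters first clip each observation to the cube $[-\ell,\ell]^q$. We call a record \emph{admissible} if it needs no clipping. Since $h$ is bounded, a given observation is clipped with probability at most $Ce^{-\ell^2/4}$. For $|y|_\infty\le\ell+2$, the function $\log g_y$ is $C\ell$-Lipschitz, and hence
\begin{equation}
\label{eq:peak}
\|g_y\|_\infty\le C\ell^n\int g_y\,\dd\mu.
\end{equation}

\subsection{Algorithms}
\textbf{Quantized Filter.} Let $\mathcal A$ be the set of all $u_k$, $k\ge0$, produced by admissible records. Let $\mathcal S\subset\mathcal A$ be a smallest $\delta$-net of $\mathcal A$ in $\|\cdot\|_\infty$ that contains $u_0$. Here $\delta=c\eps$ for a small constant $c$. Start from $s_0=u_0$, let $s_k$ be a point of $\mathcal S$ nearest to $T_{y_k}s_{k-1}$, and output $\hat u_k=s_k$.

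\textbf{Delayed-Collapse Filter.} This filter collapses to moments only once per block of $j=4(R+1)$ observations. For a block $Y=(y_1,\dots,y_j)$ put
\[A_Y=P\bar g_{y_j}\cdots P\bar g_{y_1},\qquad \bar g_y=g_y\Big/\!\int g_y\,\dd\mu.\]
Let $\mathsf Su=(\int\phi_iu\,\dd\mu)_{i\le m_0}$, where the $\phi_i$ are $m_0=O(R)$ fixed trigonometric polynomials. They are drawn once at random, as in embedding theorems for attractors \cite{hunt}; see Appendix~\ref{ap:main}.

The state consists of the last complete block $Y$, a moment vector $\mathsf s$, and the observations received since that block. The closure is the ridge regression
\begin{equation}
\label{eq:ridge}
\hat v=\arg\min_v\ |\mathsf SA_Yv-\mathsf s|^2+\eps^6\|v\|_2^2.
\end{equation}
To form the output, clip the values of $A_Y\hat v$ to $[c_0,1/c_0]$, normalize, and apply \eqref{eq:filter} for the buffered observations. During the first block, start from $u_0$ instead. When a block is completed, it replaces $Y$, and the moments of the resulting density replace $\mathsf s$.

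\subsection{Analysis}
All limits below are taken as $\eps\to0$ with the model fixed.

\begin{thm}[Sufficient Memory]
\label{thm:upper}
Under Assumption~\ref{as:model}, the quantized filter has
\[\log|\mathcal S|\le(1+o(1))H(\ell).\]
For small $\eps$ and every $k$, it satisfies $\|\hat u_k-u_k\|_\infty\le\eps$ on all admissible records and $\E\|\hat u_k-u_k\|_\infty^2\le\eps^2$. Its forecast has excess NLL at most $\eps^2$.
\end{thm}

A matching lower bound cannot hold for every sensor. If $h$ is constant, for instance, there is nothing to remember. We therefore perturb a given sensor by an arbitrarily small random function.

\begin{assumption}[Generic Model]
\label{as:generic}
The sensor is
\[h=h_0+\kappa\sum_{\xi\in\Z^n}e^{-|\xi|^\gamma}\bigl(a_\xi\cos\xi\!\cdot\!x+b_\xi\sin\xi\!\cdot\!x\bigr).\]
Here $h_0$ is any real-analytic sensor, $\kappa>0$ is arbitrary, and $a_\xi,b_\xi$ are independent and uniform on $[-1,1]^q$. We require $0<\gamma<\gamma_0$, where $\gamma_0>0$ is fixed in Lemma~\ref{lem:jac} and does not depend on $h_0$ or $\kappa$. The generator is $\mathcal L_0+\theta U$, and one of the following holds:
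\begin{enumerate}
\item[(a)] $\theta=0$, so the signal is reversible.
\item[(b)] $U$ is a combination of $V_1,\dots,V_d$ with analytic coefficients, $\pi_0$ has a square-integrable density, and $\theta$ is uniform on some interval $[-\theta_0,\theta_0]$, independently of $h$.
\end{enumerate}
\end{assumption}

For elliptic noise, every analytic $U$ has the form required in (b). The pair $(h,\theta)$ is drawn once and is known to the filter. The words ``almost every model'' refer to this draw.

\begin{thm}[Necessary Memory]
\label{thm:lower}
Under Assumptions~\ref{as:model} and~\ref{as:generic}, almost every model has the following property. Suppose that for every $k$ a forecast $\hat\chi_k$ is a function of $y_{1:k}$ taking at most $N$ different values, and that $\E\int|\hat\chi_k-\chi_k|\,\dd y\le2\eps$. Then
\[\log N\ge(1-o(1))H(\ell).\]
\end{thm}

The forecast need not be computed recursively. The hypothesis holds for any $N$-state filter with $\sup_k\E\|\hat u_k-u_k\|_1\le\eps$. By Pinsker's inequality, it also holds for any $N$-state filter whose excess NLL is at most $\eps^2$ at all times.

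\begin{thm}[Number of Statistics]
\label{thm:stat}
Let $\eps$ be sufficiently small.
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as:model}, the delayed-collapse filter has at most $CR(\ell)$ statistics. For a suitable choice of the $\phi_i$ and every $k$, it satisfies $\|\hat u_k-u_k\|_1\le\eps$ on all admissible records and $\E\|\hat u_k-u_k\|_1\le\eps$.
\item[(b)] Add Assumption~\ref{as:generic}. For almost every model, any filter with $m$ statistics that satisfies $\|\hat u_k-u_k\|_1\le\eps$ for all $k$ and all records in $[-1,1]^{qk}$ has $m\ge R(\ell)/80$.
\end{enumerate}
\end{thm}

The three theorems are proved in Appendix~\ref{ap:main}. Both lower bounds rest on Lemma~\ref{lem:jac}, which shows that the contraction in \eqref{eq:wedge} is generically no stronger than Proposition~\ref{prop:P}(iv) guarantees.

To make $H$ and $R$ explicit, suppose that
\begin{equation}
\label{eq:weyl}
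\#\{k:\lambda_k\le\lambda\}\sim c_W\lambda^{Q/2}\qquad(\lambda\to\infty).
\end{equation}
For elliptic noise this is Weyl's law, with $Q=n$ and
\[c_W=\frac{\int_{\T^n}\det\bigl(\sum_{i\ge1}V_iV_i^\top\bigr)^{-1/2}\dd x}{(2\pi)^{n/2}\,\Gamma(1+n/2)}.\]
The noise is called \emph{equiregular} if, for each $i$, its brackets of length at most $i$ span a space of constant dimension $n_i$. In that case \eqref{eq:weyl} holds with $Q=\sum_ii(n_i-n_{i-1})$, where $n_0=0$, and some $c_W>0$ \cite{metivier}.

\begin{cor}[Weyl Law for Memory]
\label{cor:weyl}
Under Assumptions~\ref{as:model} and~\ref{as:generic} and \eqref{eq:weyl}, for almost every model, the least memory of a filter with $\sup_k\E\|\hat u_k-u_k\|_1\le\eps$ is asymptotic to $\frac{Q+2}{2Q+2}\,\ell\,R(\ell)$, where
\begin{equation}
\label{eq:Rasym}
R(\ell)\sim c_W^{2/(Q+2)}\Bigl(\frac{(Q+2)\,q\,\ell}{Q\,\tau}\Bigr)^{Q/(Q+2)}.
\end{equation}
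The least number of statistics in the sense of Theorem~\ref{thm:stat}(b) has order $\ell^{Q/(Q+2)}$.
\end{cor}

Indeed, \eqref{eq:weyl} gives $E_k\sim\frac{Q}{Q+2}\tau c_W^{-2/Q}k^{1+2/Q}$, and it remains to substitute this in \eqref{eq:H} and \eqref{eq:R}. The leading term depends on the sensor only through $q$. In particular, it does not depend on the signal-to-noise ratio.

\subsection{Discussion. Scope of the Bounds.}
With a continuous choice of matrix square root, a Gaussian filter such as the WSC-KF has $n(n+3)/2$ statistics. For generic models, Theorem~\ref{thm:stat}(b) gives it a positive worst-case error floor, independent of the cubature degree and of the output map. Part (a) shows that very few statistics are needed to lower this floor, provided the collapse is delayed.

The results concern memory and not arithmetic cost. The quantized filter may require an expensive search, and both filters evaluate \eqref{eq:filter} in a larger workspace. The asymptotics are not claimed to be uniform in $\tau$ or $n$. The lower bounds are established at a time $k$ of order $R$, so they concern filters that are accurate at all times. Finally, Assumption~\ref{as:generic} does not decide the question for an individual unperturbed sensor.

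\section{Examples}
\label{sec:ex}

\subsection{Brownian Phases}
Let the signal be standard Brownian motion on the circle, with a scalar sensor. Then $Q=1$ and $c_W=2\sqrt2$, so
\[R\sim2(3\ell/\tau)^{1/3},\qquad H\sim\tfrac32(3/\tau)^{1/3}\ell^{4/3}.\]
A Fourier filter with $m$ coefficients guarantees error $e^{-cm^2}$, whereas $m$ well-chosen statistics give $e^{-cm^3}$. On $\T^2$ the spectral and window bounds are both of order $\ell^2$ bits, while $H\sim\frac43(\pi q/\tau)^{1/2}\ell^{3/2}$.

\subsection{A L\'evy-Area Diffusion}
The test signal of \cite{wsckf},
\[\dd x^{(1)}=\dd W^{(1)},\qquad\dd x^{(2)}=\sin(x^{(1)})\,\dd W^{(2)},\]
is analytic, bracket-generating and reversible on $\T^2$, but is not equiregular. Its control balls of radius $t$ have volume of order $t^2(t+|\sin x^{(1)}|)$. By \cite{fp}, the eigenvalue count is comparable to the integral of the reciprocal of this volume at $t=\lambda^{-1/2}$. It therefore has order $\lambda\log\lambda$, which gives
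\[R\asymp(\ell\log\ell)^{1/2},\qquad H\asymp\ell^{3/2}(\log\ell)^{1/2}.\]
The upper bounds apply to the sensor used in \cite{wsckf}, which is $h_0=4\cos(3x^{(2)})$ in our normalization. The lower bounds apply to almost every perturbation of it. For generic sensors, the degeneracy of the noise thus costs a factor $(\log\ell)^{1/2}$ in memory over an elliptic planar signal.

\section{Conclusion}
For analytic, bracket-generating diffusions on a torus, we have bounded the memory of nonlinear filtering by a sum over the spectrum of the noise. The bound is asymptotically exact for the generic models of Assumption~\ref{as:generic}. For these models we have also found the order of the least number of real statistics, which grows more slowly than $\log(1/\eps)$. Unbounded state spaces and the joint limit $\tau,\eps\to0$ are not covered here.

\appendix

\section{Supporting Results}
\label{ap:supp}
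We first prove Proposition~\ref{prop:P} and record some properties of $H$. Lemma~\ref{lem:cover} then converts volume bounds into coverings. Lemmas~\ref{lem:one} and~\ref{lem:jac} bound a Jacobian of the filter from below.

\begin{pf*}{PROOF of Proposition~\ref{prop:P}.}
(i) The transition kernels $p_t$ are smooth \cite{hormander}. Write
\[p(x,x')=\int p_{\tau/2}(x,z)\,p_{\tau/2}(z,x')\,\mu(\dd z).\]
The first factor has positive integral in $z$, by the Feynman--Kac formula for $e^{t\mathcal L^*}1$. The second has full support in $z$, by the support theorem and Chow's theorem. So $p>0$, and compactness gives $c_0$. By Birkhoff's theorem, $P$ strictly contracts Hilbert's projective metric. Multiplication by $g_y$ preserves that metric. This yields \eqref{eq:stab}, as in \cite{atar,legland}.

(ii) For some $\sigma\in(0,1]$ we have the subelliptic estimate \cite{hormander}
\begin{equation}
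\label{eq:sub}
\|f\|_{H^\sigma}^2\le C\Bigl(\sum_{i\ge1}\|V_if\|_2^2+\|f\|_2^2\Bigr).
\end{equation}
The right side is at most $C\|f\|_{H^1}^2$. Both bounds now follow from the min--max principle.

(iii) In this part we use Lebesgue measure. Let $\mathcal K$ be $\mathcal L^*$ or its Lebesgue adjoint. Fix $0<\beta<\sigma$, and let $M_t$ be the Fourier multiplier $\exp(t\min\{\langle\xi\rangle^\beta,b\})$, where $|t|\le\tau$ and $b>0$. We have
\[|\langle\xi\rangle^\beta-\langle\xi'\rangle^\beta|\le\min\{|\xi-\xi'|^\beta,\ |\xi-\xi'|\langle\xi'\rangle^{\beta-1}\}.\]
So for a first-order operator $V$ with analytic coefficients, the Fourier matrix of $M_tVM_{-t}-V$ is bounded by $Ce^{-c|\xi-\xi'|}\langle\xi'\rangle^\beta$. This operator therefore maps $H^\beta$ to $L^2$, uniformly in $b$. It follows that $f_t=M_te^{t\mathcal K}f$ satisfies
\[\tfrac{\dd}{\dd t}\|f_t\|^2\le-\tfrac12\sum_{i\ge1}\|V_if_t\|^2+C\|f_t\|_{H^\beta}^2\le C\|f_t\|^2,\]
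where the last step uses \eqref{eq:sub} and interpolation. Letting $b\to\infty$ shows that the Fourier matrix of $P$ is bounded by both $Ce^{-\tau|\xi|^\beta}$ and $Ce^{-\tau|\xi'|^\beta}$. Division by the analytic density of $\mu$ preserves this type of decay.

(iv) Let $f_0,\dots,f_k$ evolve under $e^{t\mathcal L^*}$. The logarithmic derivative of $\|f_0\wedge\dots\wedge f_k\|$ is $\sum_l\re\langle\mathcal L^*\psi_l,\psi_l\rangle$, where the $\psi_l$ form an orthonormal basis of their span \cite{cf}. The field $U$ contributes at most $C(k+1)$, by integration by parts. By Ky Fan's principle, $\mathcal L_0$ contributes at most $-(\lambda_0+\dots+\lambda_k)$.\qed
\end{pf*}

For real $r$ and integer $r$, respectively, define
\[S(r)=\frac\tau q\sum_{l\ge1}(r-l)_+\lambda_l,\qquad S_r^*=\sum_{i\ge0}E_{r-iq}.\]

\begin{lem}
\label{lem:H}
For $r\ge0$ we have $S(2r)\ge4S(r)$. For integers $r\ge1$ we have $S(r)\le S_r^*\le S(r+q)$ and $cr^{2+a}\le S_r^*\le Cr^4$. Also $H(\ell)=\max_{r\ge0}(r\ell-S(r))$, attained at $r=R$. For large $\ell$ and $0\le\eta\le1$,
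\begin{gather*}
R\ell/4\le H\le R\ell,\qquad c\ell^{1/3}\le R\le C\ell^{1/(1+a)},\\
H((1+\eta)\ell)\le(1+3\eta)H(\ell).
\end{gather*}
\end{lem}
\begin{pf}
The terms $2l-1$ and $2l$ of $S(2r)$ are each at least twice the term $l$ of $S(r)$. For $l\le r$, the coefficient of $\tau\lambda_l$ in $S_r^*$ is $\lfloor(r-l)/q\rfloor+1$. The power bounds on $S_r^*$ and $R$ follow from Proposition~\ref{prop:P}(ii). The function $S$ has slope $E_k/q$ on $[k,k+1]$, which gives the formula for $H$. Hence $S(R)\le R\ell$ and $H\ge R\ell/2-S(R/2)\ge R\ell/4$. Finally, $H$ is convex, and $S(2r)\ge4S(r)$ implies $H(2\ell)\le4H(\ell)$.\qed
\end{pf}

The next lemma is of the type developed in \cite{yomdin}. We include a proof because we need the dependence on the dimensions.

\begin{lem}[Covering]
\label{lem:cover}
Let $F$ map $\Omega=(-L-2,L+2)^{n_1}$ to $\reals^{n_2}$. Suppose its components are quotients of polynomials of degree at most $D$, with a common denominator that is positive on $\Omega$. Suppose also that $\|\Lambda^rF'\|\le A\delta^r$ on $\Omega$ for $0\le r\le n_1$. Then $F([-L,L]^{n_1})$ is covered by at most
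\[A\,\bigl[4(n_1+n_2+1)(2L+4)(2D+1)\bigr]^{n_1}\]
cubes of side $\delta$.
\end{lem}
\begin{pf}
Put $\Gamma(y)=(y,F(y)/\delta)$, and write $\Gamma_I$ for the coordinates in an index set $I$. Every minor of $\Gamma'$ has modulus at most $A$. By Sard's theorem there is a common regular value $z$ of the maps
\[(y,\nu)\mapsto y-\Gamma_I'(y)^\top\nu,\qquad|I|\le n_1,\]
defined on $\Omega\times\reals^I$. The preimage $\mathcal M_I$ of $z$ is a manifold of dimension $|I|$.

Tile $\reals^{n_1+n_2}$ by closed unit cubes with vertices in $w+\Z^{n_1+n_2}$, where $w$ is uniform on the unit cube. Almost surely, for every $I$, all points of $w_I+\Z^I$ are regular values of $\Gamma_I$. Consider a cube that meets $\Gamma([-L,L]^{n_1})$. Its preimage under $\Gamma$ is compact, so it contains a point $y$ nearest to $z$. Let $I$ be the set of $i$ with $\Gamma_i(y)\in w_i+\Z$. Regularity gives $|I|\le n_1$, and Lagrange's rule gives $\nu$ with $(y,\nu)\in\mathcal M_I$. At most $2^{|I|}$ cubes lead to the same $y$. By the area formula, the expected number of cubes met is thus at most
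\[\sum_{|I|\le n_1}2^{|I|}\int_{\mathcal M_I}|\dd\Gamma_I|,\]
where $\dd\Gamma_I$ is the wedge product of the $\dd\Gamma_i$, $i\in I$.

On $\mathcal M_I$ we have $|\dd\Gamma_I|\le A\sum_{|J|=|I|}|\dd y_J|$. For almost every value of $y_J$, the points of $\mathcal M_I$ above it are nondegenerate solutions of $n_1$ equations in $n_1$ unknowns. After clearing denominators, these equations have degree at most $2D+1$. B\'ezout's theorem gives
\[\int_{\mathcal M_I}|\dd y_J|\le[(2L+4)(2D+1)]^{n_1}.\]
There are at most $2^{n_1}$ sets $J$ and at most $(n_1+n_2+1)^{n_1}$ sets $I$.\qed
\end{pf}

\textbf{A Jacobian of the Filter.} For the rest of this appendix, Assumption~\ref{as:generic} holds and $r=qj$ is large. Put $f_0=1$ and $f_l=(h^1)^{l+2}$ for $1\le l\le r$. For a record $y=y_{1:j}\in\reals^r$, define
\begin{equation}
\label{eq:F}
F(y)=\Bigl(\int f_l\,u_j\,\dd\mu\Bigr)_{l=1}^r.
\end{equation}
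Let $\mathcal D(y,h,\theta)$ be the determinant of the matrix $(\int f_l\,v\,\dd\mu)$, where $0\le l\le r$ and $v$ runs over $\rho_j$ and its $r$ partial derivatives in $y$. Column operations give
\begin{equation}
\label{eq:DF}
\mathcal D=\Bigl(\int\rho_j\,\dd\mu\Bigr)^{r+1}\det F'.
\end{equation}
The function $\mathcal D$ is entire in complex $y$ and complex continuous $h$, with $h\cdot h$ read bilinearly. In case (b) it is also entire in $\theta$, because $U^*$ is form-bounded by $\mathcal L_0$ with relative bound zero \cite[Chs.~VII, IX]{kato}. In case (a) we keep $\theta=0$ throughout.

For bounded complex $\theta$ and $0<\eta<1$, Young's inequality gives
\begin{multline*}
\re\langle(\mathcal L_0+\theta U^*)f,f\rangle\\
\le(1-\eta)\langle\mathcal L_0f,f\rangle+C\eta^{-1}\|f\|_2^2.
\end{multline*}
The proof of Proposition~\ref{prop:P}(iv) then bounds $\|\Lambda^{k+1}P\|$ by $\exp(-(1-\eta)E_k+C(k+1)/\eta)$. We insert this in \eqref{eq:wedge} with $\eta=r^{-a/2}$. The remaining factors, including the $f_l$, contribute at most $C^{r^2}$. Since $S_r^*=\sum_{i\le j}E_{qi}\ge cr^{2+a}$, we obtain
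\begin{equation}
\label{eq:Dup}
|\mathcal D|\le e^{-S_r^*+A_r},\qquad A_r=Cr^{-a/2}S_r^*,
\end{equation}
on any fixed complex ball for the norm $\max(|y|_\infty,\|h\|_\infty,|\theta|)$.

We call an error \emph{negligible} if it is $O(e^{-r^5})$. Such errors are much smaller than $e^{-2S_r^*}$. By \eqref{eq:Dup} and Cauchy's estimate, a negligible change of $h$ in $\|\cdot\|_\infty$ causes a negligible change of $\mathcal D$.

\begin{lem}[One Good Sensor]
\label{lem:one}
There is $C_0$, depending only on $n$, $q$ and $\beta$, with the following property. For all large $r$ there is a complex trigonometric polynomial $\varphi$, with frequencies $|\xi|\le r^{C_0}$ and $\|\varphi\|_\infty\le C$, such that
\[|\mathcal D(0,h_0+\varphi,0)|\ge\exp(-S_r^*-Cr^2\log r).\]
\end{lem}
\begin{pf}
Here $\theta=0$, so $p$ is symmetric and positive definite. At $y=0$, the determinant depends on $h$ only through
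\begin{equation}
\label{eq:GBf}
G=e^{-h\cdot h/2},\quad B^b=h^bG,\quad f_l=(h^1)^{l+2}.
\end{equation}
Its columns are $\rho_j$ and $(PG)^{j-i}P(B^b\rho_{i-1})$, where $\rho_i=(PG)^i\rho_0$. So $\mathcal D=\mathcal Q(G,B,f)$, where $\mathcal Q$ is a polynomial of degree at most $Cr^2$ and $f=(f_1,\dots,f_r)$. Identifying a function $G$ with the measure $G\,\dd\mu$, we may evaluate $\mathcal Q$ on arbitrary complex measures. We first make $\mathcal Q$ large with its arguments chosen freely, and then realize these arguments by a sensor.

\textit{Step 1: Choice of points.} We choose $x_0,\dots,x_r\in\T^n$ by Cholesky pivoting. After $k$ points have been chosen, the Schur complement of $p$ is a positive semidefinite kernel that differs from $p$ by rank $k$. Its trace is therefore at least $e^{-\tau\lambda_k}$. Take $x_k$ where its diagonal is at least this large. The matrix $M=(p(x_l,x_{l'}))$ then has leading principal minors
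\begin{equation}
\label{eq:minor}
\det(M_{ll'})_{0\le l,l'\le k}\ge e^{-E_k}.
\end{equation}

\textit{Step 2: A large coefficient.} Take $G=\sum_lz_l\delta_{x_l}$ and $B^b=\sum_lw^b_l\delta_{x_l}$. Represent each function by its values at the $r+1$ points, and put $Z=\mathrm{diag}(z)$. Then $\rho_i=MZ\rho_{i-1}$, and \eqref{eq:wedge} becomes
\[\mathcal W_i=\Lambda M\Bigl[(\Lambda Z)\mathcal W_{i-1}\wedge\bigwedge_b\mathrm{diag}(w^b)\rho_{i-1}\Bigr].\]
Order the monomials in $z$ lexicographically, with $z_0>z_1>\cdots$. The leading term of $\rho_i$ is $z_0^i\bar\rho_i$, and each entry of $\bar\rho_i$ is at least $c_0^{i+1}$. Write $e_{[k]}=e_0\wedge\dots\wedge e_k$. Put $\Xi_0=\rho_0$ and
\[\Xi_i=\Lambda M\Bigl[e_{[(i-1)q]}\wedge\bigwedge_b\mathrm{diag}(w^b)\bar\rho_{i-1}\Bigr],\]
and let $d_i(w)$ be the $e_{[iq]}$-coordinate of $\Xi_i$.

The operator $\Lambda Z$ multiplies distinct basis wedges of a given degree by distinct monomials. The largest of these belongs to the wedge $e_{[k]}$. By induction, there are exponents $\alpha_i$ such that
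\[\mathcal W_i=z^{\alpha_i}d_0\cdots d_{i-1}\,\Xi_i+\text{lower monomials in }z.\]
The top wedge $\mathcal W_j$ is a scalar, and its coefficient of $z^{\alpha_j}$ is $d_0\cdots d_j$.

For $i\ge1$, each monomial of $d_i$ has the form $\prod_bw^b_{l_b}$ with distinct $l_b>(i-1)q$. Use the lexicographic order with $w^1_0>\dots>w^1_r>w^2_0>\cdots$. The leading monomial of $d_i$ then has $l_b=(i-1)q+b$. Its coefficient is the minor \eqref{eq:minor} with $k=iq$, multiplied by $q$ entries of $\bar\rho_{i-1}$. Leading coefficients multiply, so $\mathcal W_j$ has a coefficient of modulus at least $\exp(-S_r^*-Cr^2)$. By Cauchy's inequality, $|\mathcal W_j|$ is at least this large for some $z,w$ with entries of modulus one.

So far the rows are the functionals $\delta_{x_l}$, whereas $\mathcal Q$ has $\mu$ as one row. All columns lie in the span of the functions $p(\cdot,x_l)$. Since $M$ is invertible, $\mu=\sum_lt_l\delta_{x_l}$ on that span for some numbers $t_l$. Testing on $p(\cdot,x_0)$ shows that some $|t_l|\ge c_0/(r+1)$. Replacing that row by $\mu$ multiplies the determinant by $t_l$. With $f_1,\dots,f_r$ equal to the other point masses, we get $|\mathcal Q|\ge\exp(-S_r^*-Cr^2)$.

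\textit{Step 3: Smoothing and shrinking.} Each argument of $\mathcal Q$ enters only through its integrals against the products $p(x,\cdot)p(\cdot,x')$. For arguments of total variation at most $r^C$, changing these integrals by at most $\eta$ changes $\mathcal Q$ by at most $\eta\,r^{Cr^2}$. Put $K=\lceil r^{6/\beta}\rceil$, and regard each argument as a distributional density with respect to $\mu$. Proposition~\ref{prop:P}(iii) gives the following rule.

\smallskip
\noindent$(\ast)$ If two lists of such arguments have Fourier coefficients that agree to within $e^{-r^6}$ for $|\xi|\le K$, then their values of $\mathcal Q$ differ negligibly.
\smallskip

We may therefore replace $G,B,f$ by their Fourier truncations to $|\xi|\le K$, whose coefficient sums are at most $r^C$. Now consider
\[t\mapsto\mathcal Q(1+t(G-1),\,tB,\,tf),\]
a polynomial of degree at most $Cr^2$. Its maximum on the circle $|t|=r^{-C_1}$ is at least $r^{-CC_1r^2}$ times its modulus at $t=1$. Hence we can arrange that the coefficient sums of $G-1$, $B$ and $f$ are smaller than any prescribed negative power of $r$, while
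\begin{equation}
\label{eq:Qlow}
|\mathcal Q(G,B,f)|\ge\exp(-S_r^*-Cr^2\log r).
\end{equation}

\textit{Step 4: A rapidly oscillating sensor.} We realize $G,B,f$ as local averages, in the manner of Young measures. Substitute $h^b=\omega^{q+b-1}$, $\omega\in\C$, in \eqref{eq:GBf}. The three expressions become
\begin{gather*}
1-\tfrac12\omega^{2q}+O(\omega^{2q+1}),\\
\omega^{q+b-1}+O(\omega^{3q}),\qquad\omega^{q(l+2)}.
\end{gather*}
We choose functions $c_k(x)$, $k\ge1$, so that replacing each $\omega^k$ by $c_k$ turns these power series into $G$, $B^b$ and $f_l$. First put $c_{q(l+2)}=f_l$, and set all other $c_k$ with $k\notin[q,2q]$ equal to zero. The equation for $G$ then determines $c_{2q}$, and the equation for $B^b$ determines $c_{q+b-1}$. Put $K'=nK+q(r+2)$. By Step 3 we may assume that the moduli of all Fourier coefficients of all the $c_k$ sum to at most $1/(100K')$.

Define the real trigonometric polynomial
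\[\psi(x,\vartheta)=2\,\re\sum_k\frac{\mathrm i}{k}c_k(x)e^{-\mathrm ik\vartheta},\]
and let $\Theta(x,\alpha)$ solve $\Theta+\psi(x,\Theta)=\alpha$. On the complex strip of half-width $2/K'$ we have $|\psi|\le1/K'$ and $|\partial_\vartheta\psi|\le1/2$. By contraction, $\Theta$ is holomorphic on the strip of half-width $1/K'$, and $|\Theta-\alpha|\le1/K'$ there. Put $\omega=e^{\mathrm i\Theta}$, which is periodic in $x$ and $\alpha$. For real $x$ and $k\ge1$, a change of variables gives
\[\int_0^{2\pi}\omega^k\frac{\dd\alpha}{2\pi}=\int_0^{2\pi}e^{\mathrm ik\vartheta}(1+\partial_\vartheta\psi)\frac{\dd\vartheta}{2\pi}=c_k(x).\]

Let $\Upsilon(x,\alpha)$ be any one of the expressions \eqref{eq:GBf}, evaluated at $h^b=\omega(x,\alpha)^{q+b-1}$. Its average over $\alpha$ is the corresponding argument in \eqref{eq:Qlow}, and it is bounded by $C$ on the strip. Substitute $\alpha=K''x^{(1)}$, where $K''=K+r^7K'$. The Fourier coefficient of the result at $\xi$ is $\sum_k\hat\Upsilon(\xi-kK''e_1,k)$. The term $k=0$ is the coefficient of the average. For $|\xi|\le K$, the other terms sum to $O(e^{-r^7})$.

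By $(\ast)$, the sensor $h_*^b(x)=\omega(x,K''x^{(1)})^{q+b-1}$ satisfies the bound \eqref{eq:Qlow} for $\mathcal D(0,h_*,0)$. Finally, $h_*-h_0$ is holomorphic and bounded by $C$ on a strip of half-width $1/(K'K'')$. It thus differs negligibly from its Fourier truncation $\varphi$ to $|\xi|\le r^{C_0}$, for a suitable $C_0$.\qed
\end{pf}

We pass from one sensor to almost all by subharmonicity, a strategy familiar from random Schr\"odinger operators \cite{bourgain}. We use Cartan's estimate in the following form \cite[Lecture~11]{levin}. Let $f$ be holomorphic with $|f|\le e^A$ on $|z|\le12$, and suppose $|f(z_0)|\ge e^{-A}$ for some $|z_0|\le1$. Then, for an absolute constant $C$ and $0<\delta\le1/2$,
\begin{equation}
\label{eq:cartan}
\mathrm{meas}\{t\in[0,1]:|f(t)|<\delta^{CA}\}\le\delta.
\end{equation}

\begin{lem}[Generic Jacobian]
\label{lem:jac}
Let $\gamma_0=a/(2C_0)$. For almost every model, as $r=qj\to\infty$,
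\[|\det F'(y)|\ge\exp(-(1+o(1))S_r^*)\]
on at least three quarters of the cube $[-1,1]^r$.
\end{lem}
\begin{pf}
We apply \eqref{eq:cartan} three times to $\tilde{\mathcal D}=e^{S_r^*}\mathcal D$. All the discs involved lie in a fixed ball, where \eqref{eq:Dup} gives $|\tilde{\mathcal D}|\le e^{A_r}$. Lemma~\ref{lem:one} supplies a point where $|\tilde{\mathcal D}|\ge e^{-A_r}$.

First keep $y=0$ and $\theta=0$, and use the line $h_0+\re\varphi+z\,\im\varphi$ with $z_0=\mathrm i$. We obtain a real $\varphi_1$, with the same frequency bound, such that $|\tilde{\mathcal D}|\ge e^{-CA_r}$ at $h_0+\varphi_1$.

Next use the line $h_0+z\varphi_1$ with $z_0=1$ and $\delta=c\exp(-r^{C_0\gamma})$. We obtain $t\in[0,2\delta]$ such that $|\tilde{\mathcal D}|\ge e^{-A_r'}$ at $h_0+t\varphi_1$, where $A_r'=Cr^{C_0\gamma}A_r$. If $c$ is small, this sensor has the form in Assumption~\ref{as:generic} with all coefficients in $[-1,1]^q$.

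Finally, discard the modes $|\xi|>\max(r^{C_0},r^{6/\gamma})$ of the random perturbation, which is a negligible change. The remaining coefficients, together with $y\in[-1,1]^r$ and, in case (b), $\theta$, range over a box of dimension $n_r\le r^C$. This box contains the point just found. Apply \eqref{eq:cartan} with $\delta=r^{-3}/n_r$ on each segment from that point to the boundary. In polar coordinates the radial density is $n_rt^{n_r-1}\le n_r$. Hence
\[|\tilde{\mathcal D}|\ge\exp(-CA_r'\log r)\]
outside a fraction $r^{-3}$ of the box.

By Markov's inequality, this bound fails on more than a quarter of the $y$-cube with probability at most $4r^{-3}$. By the Borel--Cantelli lemma, almost surely this happens for only finitely many $r$. Since $C_0\gamma<a/2$, we have $A_r'\log r=o(S_r^*)$. It remains to use \eqref{eq:DF}, in which $\int\rho_j\,\dd\mu\le C^j$ and $r^2=o(S_r^*)$.\qed
\end{pf}

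\section{Main Result Proofs}
\label{ap:main}
Let $\tilde g_y$ be $g_y$ with $e^{y\cdot h}$ replaced by its Taylor polynomial of degree $\lceil\ell^2\rceil$. For large $\ell$ and $|y|_\infty\le\ell+2$,
\begin{equation}
\label{eq:taylor}
|\tilde g_y-g_y|+|\nabla_y\tilde g_y-\nabla_yg_y|\le e^{-\ell^2}g_y.
\end{equation}
Define $\tilde\rho_k$ and $\tilde u_k$ using $\tilde g$ in place of $g$. Then $\tilde u_k$ is a rational function of the record, with a positive scalar denominator and degrees at most $k\lceil\ell^2\rceil$. By \eqref{eq:stab}, $\|\tilde u_k-u_k\|_\infty\le Ce^{-\ell^2}$.

\begin{pf*}{PROOF of Theorem~\ref{thm:upper}.}
\textit{Error Bound}: The set $\mathcal A$ is invariant under $T_y$ for clipped $y$. Each quantization therefore costs at most $\delta$, and each clipping costs at most $C$. Telescoping with \eqref{eq:stab} gives
\begin{equation}
\label{eq:tele}
\|\hat u_k-u_k\|_\infty\le C\delta+C\sum_{i\le k}e^{-c(k-i)}\mathbf 1_{\{|y_i|_\infty>\ell\}}.
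\end{equation}
By the data-processing inequality, the excess NLL is at most the expected relative entropy of $u_k$ with respect to $\hat u_k$. This is at most $\E\int(u_k-\hat u_k)^2/\hat u_k\,\dd\mu$, and $\hat u_k\ge c_0$. All three error statements follow if $\delta/\eps$ is a small enough constant.

\textit{Volume Bound}: By \eqref{eq:stab}, every point of $\mathcal A$ lies within $\delta/8$ of one produced by a record of length at most $C\ell$. Fix such a length $k\ge1$, and consider records in $(-\ell-2,\ell+2)^{qk}$. Put $Z_i=\int\tilde g_{y_i}\tilde u_{i-1}\,\dd\mu$ and $\hat g_i=\tilde g_{y_i}/Z_i$. Then
\begin{equation}
\label{eq:cols}
\frac{\partial\tilde\rho_k/\partial y_i^b}{\int\tilde\rho_k\,\dd\mu}=P\hat g_k\cdots P\hat g_{i+1}Pv_{i,b},
\end{equation}
where $v_{i,b}=(\partial\tilde g_{y_i}/\partial y_i^b)\,\tilde u_{i-1}/Z_i$. By \eqref{eq:peak} and \eqref{eq:taylor}, both $\hat g_i$ and $v_{i,b}$ are bounded by $C\ell^n$.

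Take $r$ distinct vectors \eqref{eq:cols}, and let $r_i$ of them have time index at most $k-i$. Each time supplies only $q$ vectors, so $r_i\ge r-iq$. Factoring as in \eqref{eq:wedge}, their wedge product has norm at most
\[\prod_{i=0}^{k-1}(C\ell^n)^{r_i}\,\|\Lambda^{r_i}P\|.\]
Fix $0<\eta<1/4$. By Proposition~\ref{prop:P}(ii) and (iv), the $i$th factor is at most
\[\exp\bigl(-(1-\eta)E_{r_i-1}+C_\eta(\log\ell)^{1+1/a}\bigr).\]
Since $r\le qk$, we have $\sum_iE_{r_i-1}\ge S_{r-1}^*\ge S(r-1)$. The derivative $\tilde u_k'$ is obtained from \eqref{eq:cols} by the bounded map $f\mapsto f-\tilde u_k\int f\,\dd\mu$. There are at most $2^{qk}$ choices of vectors, and $H\ge c\ell^{4/3}$ by Lemma~\ref{lem:H}. Therefore, uniformly in $r$, $k$ and the record,
\begin{equation}
\label{eq:vol}
\|\Lambda^r\tilde u_k'\|\le\exp\bigl(-(1-\eta)S(r-1)+o(H)\bigr).
\end{equation}

\textit{Memory Bound}: By Proposition~\ref{prop:P}(iii), the first $n_2\le\ell^C$ real Fourier coefficients of $\tilde u_k$ determine it to within $e^{-\ell^2}$ in $\|\cdot\|_\infty$. Apply Lemma~\ref{lem:cover} to these coefficients, with $L=\ell$, $n_1=qk$ and side $e^{-\ell'}=c\delta/n_2$. Here $\ell'=\ell+O(\log\ell)$. The bracketed factor in that lemma contributes $e^{O(\ell\log\ell)}$. Sum over $k$, and choose one point of $\mathcal A$ from each nonempty piece of the resulting cover. By \eqref{eq:vol},
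\begin{align*}
\log|\mathcal S|&\le\max_r\bigl(r\ell'-(1-\eta)S(r-1)\bigr)+o(H)\\
&\le\ell'+H\bigl(\ell'/(1-\eta)\bigr)+o(H).
\end{align*}
By Lemma~\ref{lem:H} this is at most $(1+4\eta+o(1))H(\ell)$. Let $\eta\to0$.\qed
\end{pf*}

\begin{pf*}{PROOF of Theorem~\ref{thm:lower}.}
Fix a model for which Lemma~\ref{lem:jac} holds. Choose $r=qj$ with $R-2q<r\le R-q$. By Lemma~\ref{lem:H},
\[S_r^*\le S(R)=R\ell-H\le3H.\]
On $[-1,1]^r$, the Lebesgue density of $y_{1:j}$ is at least $e^{-Cr}$. By Markov's inequality, $\int|\hat\chi_j-\chi_j|\,\dd y\le e^{Cr}\eps$ on three quarters of this cube. Let $\mathcal G$ be the set where this bound and Lemma~\ref{lem:jac} both hold. It fills at least half of the cube.

Suppose that $y,y'\in\mathcal G$ lead to the same forecast $\hat\chi_j$. Their true forecasts then differ by at most $2e^{Cr}\eps$ in $L^1$. With $\mathrm{He}_k$ the Hermite polynomials,
\[F_l(y)=\E\bigl[\mathrm{He}_{l+2}(y^1_{j+1})\,\big|\,y_{1:j}=y\bigr].\]
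We have $|\mathrm{He}_k(t)|\le(|t|+k)^k$, and $r\log\ell=o(\ell)$. The region $|y^1_{j+1}|>\ell$ therefore contributes at most $e^{-\ell^2/4}$ to this expectation. On its complement the integrand is at most $(2\ell)^{r+2}$. Thus $|F(y)-F(y')|_\infty\le\eps\ell^{Cr}$.

Define $\tilde F$ by \eqref{eq:F} with $\tilde u_j$ in place of $u_j$. By \eqref{eq:taylor}, this changes $F$ and $\det F'$ on the cube by at most $e^{-\ell^2+Cr^2}$. Since $r^2$ and $S_r^*$ are $o(\ell^2)$, the preceding bounds remain valid for $\tilde F$. In particular, $\tilde F(\mathcal G)$ is covered by $N$ cubes of side $\eps\ell^{Cr}$. By B\'ezout's theorem, each value of $\tilde F$ has at most $\ell^{Cr}$ nondegenerate preimages. The area formula gives
\[e^{-(1+o(1))S_r^*}\le\int_{\mathcal G}|\det\tilde F'|\,\dd y\le\ell^{Cr}N(\eps\ell^{Cr})^r.\]
Both $r^2\log\ell$ and $\ell$ are $o(H)$. Hence
\[\log N\ge R\ell-S(R)-o(H)=(1-o(1))H.\]
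\qed
\end{pf*}

\begin{pf*}{PROOF of Theorem~\ref{thm:stat}.}
\textit{Upper Bound}: Here $j=4(R+1)$, so $(C\ell^n)^j=\eps^{-o(1)}$. By \eqref{eq:peak}, the norm of $A_Y$ and its Lipschitz constant in $Y$ are at most $\eps^{-o(1)}$ on admissible blocks. The singular value of $A_Y$ with index $R+1$ is at most
\[\|\Lambda^{R+1}A_Y\|^{1/(R+1)}\le(C\ell^n)^je^{-4E_R}\le\eps^{4-o(1)},\]
because $E_R\ge q\ell$. Let
\[\mathcal B=\{A_Yv:\ Y\text{ admissible},\ \|v\|_2\le1\}.\]
Take $Y$ on a grid of mesh $\eps^4$, and cover the $R$ longest axes of each resulting ellipsoid. This gives an $\eps^3$-net of $\mathcal B$ in $L^2(\mu)$ with at most $\eps^{-CR}$ points. By Proposition~\ref{prop:P}(iii), the net may be chosen in a space $\mathcal V$ of trigonometric polynomials of dimension at most $\ell^C$.

Let $\phi_1,\dots,\phi_{m_0}$ be independent standard Gaussian vectors in $\mathcal V$. A net point $w$ with $\|w\|_2\ge\eps^2/2$ satisfies $|\mathsf Sw|\le\eps^{5/2}$ with probability at most $(C\eps^{1/2})^{m_0}$. Take $m_0$ to be a large constant multiple of $R$. With positive probability no net point does so, and also $\|\mathsf S\|\le\ell^C$. For such a choice,
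\begin{equation}
\label{eq:embed}
w\in\mathcal B,\ |\mathsf Sw|\le\eps^3\ \Longrightarrow\ \|w\|_2\le\eps^2.
\end{equation}

At the end of a block, the filter's density is $A_Yv$ with $\|v\|_2\le V:=c_0^{-j-1}=\eps^{-o(1)}$, and $\mathsf s=\mathsf SA_Yv$. Comparing the values of \eqref{eq:ridge} at $\hat v$ and $v$ gives $\|\hat v\|_2\le V$ and $|\mathsf SA_Y(\hat v-v)|\le\eps^3V$. Applying \eqref{eq:embed} to $A_Y(\hat v-v)/(2V)$ yields
\[\|A_Y\hat v-A_Yv\|_2\le2V\eps^2.\]
Clipping does not increase this error, because $A_Yv$ takes values in $[c_0,1/c_0]$. By \eqref{eq:peak}, one further filter step turns it into a uniform error of at most $C\ell^nV\eps^2=\eps^{2-o(1)}$. Both accuracy statements now follow by telescoping, as in \eqref{eq:tele}. The state has at most $m_0+2qj\le CR$ components. Every update is continuous, since \eqref{eq:ridge} depends continuously on $(Y,\mathsf s)$.

\textit{Lower Bound}: Now choose $r=qj$ with $R/40\le r\le R/32-q$. By Lemma~\ref{lem:H}, $S_r^*\le S(R/32)\le4^{-5}R\ell$, and so
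\begin{equation}
\label{eq:small}
11S_r^*/r<\ell.
\end{equation}
Lemma~\ref{lem:jac} gives a record $y$ with $|y|_\infty\le1-r^{-2}$ and $|\det F'(y)|\ge e^{-2S_r^*}$. The first two derivatives of $F$ are bounded by $e^{Cr}$ on the cube, and $r^2=o(S_r^*)$. Hence at least $\lceil r/2\rceil$ singular values of $F'(y)$ are at least $\varsigma=e^{-5S_r^*/r}$.

In the span of the corresponding right singular vectors, take the sphere of radius $\varrho=\varsigma e^{-C'r}$, with $C'$ large. For $v$ on this sphere, the records $y\pm v$ lie in $[-1,1]^r$. Taylor's formula gives
\[|F(y+v)-F(y-v)|\ge\varsigma\varrho.\]
The state $s_j$ is a continuous function of the record. If $m<r/2$, the Borsuk--Ulam theorem gives a $v$ for which both records lead to the same state. Their exact densities are then within $2\eps$ in $L^1$, so $\varsigma\varrho\le e^{Cr}\eps$. This implies
\[\ell\le10S_r^*/r+Cr\le11S_r^*/r,\]
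which contradicts \eqref{eq:small}. Thus $m\ge r/2\ge R/80$.\qed
\end{pf*}

\end{document}
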